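# Uniqueness, stability and error bounds for the planar inverse eikonal problem with continuous slowness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of a positive continuous slowness in a bounded, simply connected planar Lipschitz domain from the first arrival times between all pairs of boundary points. We prove that the slowness is unique whenever the data have no crossovers, which is the case if they are continuously differentiable off the diagonal. Nothing else is assumed about the rays, and continuity cannot be relaxed to semicontinuity. For arbitrary data we extend Mukhometov's inequality by a term controlled by the modulus of continuity and by the size of the crossovers. In particular, smooth simple media are Hölder stable within every class of Hölder continuous slownesses with fixed a priori bounds. As an application, for Lipschitz media without crossovers, global minimisers of the finite difference least squares method of Deckelnick, Elliott and Styles converge to the true slowness as the mesh, noise and approximation errors vanish and the sources fill the boundary. For smooth simple media we obtain rates.

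**Mathematics Subject Classification** 35R30 · 49L25 · 53C65 · 65N21 · 86A22

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain with boundary $\Gamma$, and a *slowness* is a positive function $a\in C^0(\bar\Omega)$. The first arrival time between $x,x'\in\bar\Omega$ is

$$d_a(x,x')=\inf\Big\{\int_\gamma a\,ds\ \Big|\ \gamma \text{ is a Lipschitz path in }\bar\Omega\text{ from }x\text{ to }x'\Big\}.\tag{1.1}$$

For a source $x_0$, the function $u=d_a(x_0,\cdot)$ solves $|\nabla u|=a$ away from $x_0$ in the viscosity sense, with the Soner boundary condition. First arrival tomography seeks $a$ from the restriction of $d_a$ to $\Gamma\times\Gamma$.

Deckelnick, Elliott and Styles [3] discretise the eikonal equation and minimise a least squares misfit over a finite dimensional set of Lipschitz functions. They show that discrete minimisers accumulate at minimisers of the continuous misfit. This leaves open whether such a minimiser is close to the medium that produced the data.

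The classical theory concerns smooth *simple* media, for which $\Gamma$ is strictly convex in the metric $a^2dx^2$ and any two points are joined by a unique geodesic, free of conjugate points. For two such media Mukhometov [9] proved

$$2\pi\int_\Omega(a-b)^2\,dx\le\int_\Gamma\int_\Gamma|\partial_z(d_a-d_b)(y,z)|^2\,dy\,dz.\tag{1.2}$$

See [2,11,15] for further work on conformal metrics, [12] for anisotropic metrics, and [14] for local data and for lens data on surfaces with conjugate points. Finite smoothness is considered in [8], and the linearised problem is solved for simple $C^{1,1}$ metrics in [5]. These results rely on the geodesic flow. Below $C^{1,1}$ geodesics can branch, so they do not cover even the piecewise linear slownesses computed in [3]. Moreover, an optimisation method has no reason to produce simple media. Some hypothesis is needed all the same, since low velocity zones can destroy uniqueness [4].

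Our purpose is to replace the hypotheses on the media by a condition on the data. Parametrise $\Gamma$ counterclockwise by arclength, let $\ell$ be its length, and identify $y\in\mathbb R$ with the corresponding point of $\Gamma$. We say that $d=d_a$ has *no crossovers* if

$$\text{for almost every }y,\quad z\mapsto\partial_yd(y,z)\ \text{ exists and is continuous on }(y,y+\ell).\tag{NC}$$

Thus the slope of the traveltime curve at the receiver $y$ does not jump as the source $z$ moves. Such jumps occur when one arrival overtakes another.

We show that data satisfying (NC) come from only one continuous slowness, and that (1.2) holds for any two continuous slownesses satisfying (NC). More generally, we measure crossovers by a number $\kappa(d)$ computed from the data alone. For *any* two slownesses in $C^{0,\alpha}(\bar\Omega)$, $0<\alpha\le1$, we obtain

$$\|a-b\|_{L^2(\Omega)}^2\le C\Big(\max_{\Gamma\times\Gamma}|d_a-d_b|+\big(\kappa(d_a)+\kappa(d_b)\big)^{\frac{\alpha}{1+\alpha}}\Big),\tag{1.3}$$

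where $C$ depends only on $\Omega$, $\alpha$, the Hölder norms and a positive lower bound for $a$ and $b$.

The paper is arranged as follows. In Sect. 2 we define $\kappa$ and show that a shadow inside $\Omega$ leaves a crossover in the data. In Sect. 3 we deduce that, if $\kappa$ is small, first arrival rays pass close to every point in nearly every direction. These two steps are the new ingredients. Section 4 contains the uniqueness and stability theorems, and two examples that delimit them. Section 5 gives convergence and error bounds for the method of [3]. The proofs use planar topology and data on the whole boundary, and the Hölder exponents are not claimed to be optimal.

In Sect. 4 we use Mukhometov's identity and the cyclic order of gradients of distance functions. We take the latter from Ivanov [6], who attributes it to Burago–Ivanov and Croke–Kleiner. The mixed differences of Sect. 2 represent the Liouville measure in the smooth case, see Otal [10]. Differentiability of distance data has been exploited for smooth metrics by Bangert [1] on the torus, and by Ivanov [7], who proves Gromov–Hausdorff stability when the boundary distances are $C^1$-close to Euclidean ones.

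## 2 Rays and crossovers

### 2.1 Crossing rays

All slownesses take values in an interval $[A_m,A_M]\subset(0,\infty)$. Unless stated otherwise, constants depend only on $\Omega$, $A_m$ and $A_M$. We fix a slowness $a$ and write $d=d_a$, so that $A_m|x-x'|\le d(x,x')\le C|x-x'|$.

A minimiser in (1.1) is called a *ray*, and a ray with both ends on $\Gamma$ is a *chord*. Rays exist and have no self-intersections, and every sequence of rays has a subsequence converging uniformly to a ray. They need not be unique, and they may run along $\Gamma$. We use two elementary facts.

**(T)** If $y_1\le y_2\le y_3\le y_4\le y_1+\ell$, every path in $\bar\Omega$ from $y_1$ to $y_3$ meets every path in $\bar\Omega$ from $y_2$ to $y_4$.

**(X)** If a ray from $p$ to $q$ meets a ray from $p'$ to $q'$, then $d(p,q')+d(p',q)\le d(p,q)+d(p',q')$.

The first holds because $\bar\Omega$ is a topological disc. The second follows by exchanging the rays at a common point. Define

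$$\Delta(y,y';z,z')=d(y',z')-d(y,z')-d(y',z)+d(y,z).$$

This is an additive function of the rectangle $[y,y']\times[z,z']$.

**Lemma 2.1**

(a) *If $y\le y'\le z\le z'\le y+\ell$, then $\Delta(y,y';z,z')\ge0$.*

(b) *Let $x,x'\in\bar\Omega$ and $g(y)=d(y,x')-d(y,x)$. If $y_1\le y_2\le y_3\le y_4\le y_1+\ell$, then*
$$\min\{g(y_1),g(y_3)\}\le\max\{g(y_2),g(y_4)\}.$$

*Proof* For (a), apply (T) and (X) to rays from $y$ to $z$ and from $y'$ to $z'$. For (b), join $y_1,y_3$ to $x$ and $y_2,y_4$ to $x'$ by rays. By (T), the ray from some $y_i$ with $i$ odd meets the ray from some $y_j$ with $j$ even. Then (X) gives $g(y_i)\le g(y_j)$. □

### 2.2 The crossover defect

**Definition 2.2** For $N\ge3$ let $y_i=i\ell/N$ and

$$\kappa_N(d)=\max\sum_{i=0}^{N-1}\Delta(y_i,y_{i+1};z_i,z_{i+1}),$$

where the maximum is over all $z_0\le z_1\le\dots\le z_N=z_0+\ell$ with $y_{i+1}\le z_i\le y_{i-1}+\ell$. The *crossover defect* is

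$$\kappa(d)=\inf_{N\ge3}\big(N^{-1}+\kappa_N(d)\big).$$

Note that $\kappa_N(d)$ involves only the traveltime curves of $N$ sources, and no derivatives of them.

**Lemma 2.3**

(a) *If $d$ satisfies (NC), then $\kappa(d)=0$.*

(b) *Suppose that $0<\beta\le1$ and that, for almost every $y$,*
$$|\partial_yd_a(y,z)-\partial_yd_a(y,z')|\le H|z-z'|^\beta\qquad\text{for all }z,z'\in(y,y+\ell).\tag{2.1}$$
*Then every slowness $b$ satisfies $\kappa(d_b)\le C\varepsilon^{\beta/(1+\beta)}$, where $\varepsilon=\max_{\Gamma\times\Gamma}|d_a-d_b|$ and $C$ also depends on $H$ and $\beta$.*

*Proof* We have

$$\Delta(y_i,y_{i+1};z_i,z_{i+1})=\int_{y_i}^{y_{i+1}}\big(\partial_yd(y,z_{i+1})-\partial_yd(y,z_i)\big)\,dy.\tag{2.2}$$

Under (NC), for almost every $y$ the function $\partial_yd(y,\cdot)$ is continuous, bounded by $A_M$, and monotone by Lemma 2.1(a). It is therefore uniformly continuous, with a modulus $m_y\le2A_M$. At most $\ell/t$ indices satisfy $z_{i+1}-z_i>t$, so

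$$\kappa_N(d)\le\int_0^\ell m_y(t)\,dy+\frac{2A_M\ell^2}{tN}.$$

Letting $N\to\infty$ and then $t\to0$ proves (a).

Under (2.1), formula (2.2) and Hölder's inequality give $\kappa_N(d_a)\le H\ell^{1+\beta}N^{-\beta}$. Since $\kappa_N(d_b)\le\kappa_N(d_a)+4N\varepsilon$, assertion (b) follows by taking $N$ of order $\varepsilon^{-1/(1+\beta)}$. □

*Remark 2.4* For a smooth simple medium, $d$ is smooth on the closed strip $y\le z\le y+\ell$, so (2.1) holds with $\beta=1$. Condition (NC) does not force smoothness. For instance, $a=\exp(|x|^\alpha)$ on the unit disc defines a metric of nonpositive curvature [13]. Its rays are therefore unique. As $a$ is smooth near $\Gamma$, the first variation formula shows that the data are $C^1$ off the diagonal.

### 2.3 Shadows

**Lemma 2.5** *Let $k>\kappa(d)$ and $C_0=\ell A_M/A_m$. Let $\Sigma$ be a path in $\Omega$ from $x$ to $x'$, where $\operatorname{dist}(x,\Gamma)>C_0k$. Put $g(y)=d(y,x')-d(y,x)$, and let $J=[y_-,y_+]$ be an arc of $\Gamma$.*

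(a) *If no chord starting in $J$ meets $\Sigma$, then $|g(y_+)-g(y_-)|\le k$.*

(b) *If $[c-k,c+k]$ lies between $g(y_-)$ and $g(y_+)$, there is $y\in J$ with $|g(y)-c|\le k$ such that some chord starting at $y$ meets $\Sigma$.*

*Proof* Choose $N$ with $N^{-1}+\kappa_N(d)<k$ and put $\sigma=\ell/N$.

*Step 1: the shadow of $x$.* Fix $y$. Let $Z_-(y)$ be the set of $z\in[y,y+\ell]$ for which some ray from $y$ to $z$ meets every path from $x$ to the arc $[y,z]$. Define $Z_+(y)$ in the same way with the arc $[z,y+\ell]$.

Clearly $y\in Z_-(y)$ and $y+\ell\in Z_+(y)$, and the two sets cover $[y,y+\ell]$ by (T). Both are closed, because a path avoiding a uniform limit of rays avoids all but finitely many of them. Hence

$$\zeta(y):=\min Z_+(y)\in Z_-(y)\cap Z_+(y),\qquad\zeta(y+\ell)=\zeta(y)+\ell.$$

If $z<y+\sigma$, then the arc $[y,z]$ and every ray from $y$ to $z$ lie in the closed disc of radius $C_0k$ about $y$. The half-line from $x$ pointing away from $y$ reaches $\Gamma$ without meeting this disc, so $z\notin Z_+(y)$. Likewise $z\notin Z_-(y)$ if $z>y+\ell-\sigma$. Thus

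$$y+\sigma\le\zeta(y)\le y+\ell-\sigma.\tag{2.3}$$

*Step 2: $\zeta$ is nondecreasing.* Let $y<y'\le y+\sigma$ and $z'=\zeta(y')$, so that $y'\le z'\le y+\ell$. Choose a ray $\gamma'$ from $y'$ to $z'$ meeting every path from $x$ to $[z',y'+\ell]$. Follow any ray from $y$ to $z'$ up to its first point $p$ on $\gamma'$, and continue along $\gamma'$. The result is a ray $\gamma$ from $y$ to $z'$, disjoint from the part of $\gamma'$ strictly before $p$.

A path from $x$ to $[z',y+\ell]$ avoiding $\gamma$ would have to meet that part of $\gamma'$. It would then connect $y'$ to $[z',y+\ell]$ in the complement of $\gamma$, contrary to (T). Hence $z'\in Z_+(y)$ and $\zeta(y)\le\zeta(y')$.

*Step 3: increments of the traveltime.* Let again $y<y'\le y+\sigma$. By (2.3), $y'\in[y,\zeta(y)]$, so a ray from $y'$ to $x$ meets some ray from $y$ to $\zeta(y)$. Similarly, $y+\ell\in[\zeta(y'),y'+\ell]$, so a ray from $y$ to $x$ meets some ray from $y'$ to $\zeta(y')$. Two applications of (X) give

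$$d(y',\zeta(y))-d(y,\zeta(y))\le d(y',x)-d(y,x)\le d(y',\zeta(y'))-d(y,\zeta(y')).\tag{2.4}$$

Under the hypothesis of (a), the sets $Z_\pm(y)$ with $y\in J$ do not change when $x$ is replaced by $x'$, since paths can be extended by $\Sigma$. Hence (2.4) also holds for $x'$ if $y,y'\in J$, and

$$|g(y')-g(y)|\le\Delta(y,y';\zeta(y),\zeta(y')).$$

Divide $J$ at the points $y_i=i\ell/N$ and add these inequalities. Modulo periodicity, the rectangles that occur do not overlap and are contained in the rectangles $[y_i,y_{i+1}]\times[\zeta(y_i),\zeta(y_{i+1})]$. By Steps 1 and 2, the numbers $z_i=\zeta(y_i)$ are admissible in Definition 2.2. Lemma 2.1(a) therefore bounds the sum by $\kappa_N(d)$, which proves (a).

For (b), choose a subarc of $J$ on which $g$ stays in $[c-k,c+k]$ and passes from one end of this interval to the other. By (a), some chord starting in this subarc meets $\Sigma$. □

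## 3 Illumination from all directions

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is a modulus for $a$ if $|a(x)-a(x')|\le\omega(|x-x'|)$. Any two slownesses have a common modulus.

In this section $\omega$ is a modulus for $a$, and $R>0$ satisfies $\kappa(d)\le R\,\omega(R)$. We set

$$\eta=\sqrt{\omega(R)},\qquad r=\eta R,\qquad k=2\eta r>\kappa(d),\tag{3.1}$$

and assume that $\eta\le\eta_0$ for a sufficiently small $\eta_0=\eta_0(\Omega,A_m,A_M)$. Then $R\le\eta^2$ and $C_0k\le R$. We write $\Omega_t=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)>t\}$.

### 3.1 The direction of a chord

If $p\in\Omega_{5R}$ and $q,q'\in\bar B_{4R}(p)$, then

$$\big|d(q,q')-a(p)|q-q'|\big|\le C\eta^2|q-q'|.\tag{3.2}$$

Indeed, the segment from $q$ to $q'$ is admissible, every ray between these points stays in $B_{CR}(p)$, and $\omega(CR)\le C\eta^2$ by concavity.

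**Lemma 3.1** *Let a chord from $y$ to $z$ pass through $p\in\Omega_{5R}$. There is a unit vector $e$, called its direction at $p$, with the following properties.*

(a) *Every point $p+te$, $|t|\le3R$, is within $Cr$ of the chord.*

(b) *If $M\eta\le1$ and $q$ is within $Mr$ of the segment $\{p+te\mid|t|\le2R\}$, then*
$$|d(y,q)-d(y,p)-a(p)\,e\cdot(q-p)|\le C_M\,\eta r.$$
*The same holds with $y,e$ replaced by $z,-e$.*

*Proof* Follow the chord backwards and forwards from $p$ until it first reaches $\partial B_{4R}(p)$, at $p_-$ and $p_+$ respectively. Put $e=(p_+-p_-)/|p_+-p_-|$. By (3.2), each point $q$ of this arc satisfies

$$|p_--q|+|q-p_+|\le|p_+-p_-|+C\eta^2R.$$

Hence $|p_+-p_-|\ge8R-C\eta^2R$, and the arc lies within $Cr$ of the segment $[p_-,p_+]$. Since the arc joins the ends of this segment, (a) follows.

For $q$ as in (b), the vectors $q-p_\pm$ have components of size at least $R/2$ along $e$ and at most $(M+C)r$ across $e$. Since $r^2/R=\eta^2R=\eta r$, we obtain from (3.2) that

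$$d(q,p_\pm)=a(p)\,|e\cdot(q-p_\pm)|+O_M(\eta r).$$

Insert this into

$$d(y,p_-)+d(p_-,p_+)-d(q,p_+)\le d(y,q)\le d(y,p_-)+d(p_-,q).$$

It follows that $d(y,q)=d(y,p_-)+a(p)\,e\cdot(q-p_-)+O_M(\eta r)$. Subtracting the same formula for $q=p$ proves the estimate for $y$. Reversing the chord proves it for $z$. □

### 3.2 One chord produces all directions

**Lemma 3.2** *Suppose that $p\in\Omega_{7R}$ lies on a chord. For every unit vector $e$ there is a chord through a point of $\bar B_{2r}(p)$ whose direction there is within $C\eta$ of $e$.*

*Proof* We first assume only that $p\in\Omega_{6R}$. Let the given chord run from $y_0$ to $z_0$, with direction $e_0$ at $p$. Let $\Sigma$ be its subarc from $p$ to the first later point $p'$ with $|p'-p|=r$, and put $\tau=(p'-p)/r$. The function $g(y)=d(y,p')-d(y,p)$ satisfies

$$g(y_0)=-g(z_0)=d(p,p')=a(p)\,r\,(1+O(\eta^2)).$$

Comparison with Lemma 3.1(b) gives $e_0\cdot\tau\ge1-C\eta$, so $|e_0-\tau|\le C\sqrt\eta$.

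*Case 1: $|e\cdot\tau|\le4/5$.* Apply Lemma 2.5(b), with $c=a(p)\,r\,e\cdot\tau$, to each of the two arcs of $\Gamma$ between $y_0$ and $z_0$. We obtain sources $y_1,y_2$, one on each arc, and chords from them that meet $\Sigma\subset\bar B_r(p)$. Let $e_1,e_2$ be their directions at the meeting points. By Lemma 3.1(b),

$$a(p)\,r\,e_j\cdot\tau=g(y_j)+O(\eta r)=a(p)\,r\,e\cdot\tau+O(\eta r),\qquad j=1,2.$$

Thus each $e_j$ is within $C\eta$ of $e$ or of its mirror image $e^*$ in the line $\mathbb R\tau$.

Suppose that both are within $C\eta$ of $e^*$, and put $G(y)=d(y,p)-d(y,p-re^*)$. Lemma 3.1(b) gives

$$G(y_1),\,G(y_2)\ge a(p)\,r\,(1-C\eta),\qquad G(y_0),\,G(z_0)\le a(p)\,r\,\big(\tfrac45+C\sqrt\eta\big).$$

The pairs $\{y_1,y_2\}$ and $\{y_0,z_0\}$ interlace, so this contradicts Lemma 2.1(b). Hence one of the two chords has the required direction, at a point of $\bar B_r(p)$.

*Case 2: $|e\cdot\tau|>4/5$.* Now let $p\in\Omega_{7R}$. Case 1 provides a chord through a point $\tilde p\in\bar B_r(p)\subset\Omega_{6R}$ with direction within $C\eta$ of $\tau^\perp$. The corresponding vector $\tilde\tau$ satisfies $|e\cdot\tilde\tau|\le\frac35+C\sqrt\eta\le\frac45$. Applying Case 1 at $\tilde p$ completes the proof. □

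### 3.3 Propagation through the domain

Since $\Omega$ is a Lipschitz domain, there is $C_\Omega\ge1$ with the following properties for small $t$. The set $\Omega_{C_\Omega t}$ lies in one component of $\Omega_t$, every point of $\Gamma$ is within $C_\Omega t$ of $\Omega_t$, and $|\Omega\setminus\Omega_t|\le C_\Omega t$. Let $W$ be the component of $\Omega_{9R}$ containing $\Omega_{9C_\Omega R}$.

**Theorem 3.3** *Under the assumptions of this section, for every $x\in W$ and every unit vector $e$ there is a chord passing within $Cr$ of $x$ with direction within $C\eta$ of $e$. Its initial point $y$ satisfies*

$$d(y,x+Re)-d(y,x)\ge\big(a(x)-C\omega(R)\big)R.\tag{3.3}$$

*Proof* Let $E$ be the union of all chords. We first show that $E$ meets $W$. Choose $y_-,y_+\in\Gamma$ at distance $\operatorname{diam}\Omega$, points $x,x'\in W$ within $CR$ of $y_-,y_+$ respectively, and a path $\Sigma\subset W$ from $x$ to $x'$. The function $g$ of Lemma 2.5 satisfies

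$$g(y_-)-g(y_+)\ge2A_m\operatorname{diam}\Omega-CR>k.$$

By Lemma 2.5(a), some chord meets $\Sigma$.

Next let $x\in W$ and $p\in E$ with $0<|x-p|\le R$. Lemma 3.2 with $e=(x-p)/|x-p|$, followed by Lemma 3.1(a), shows that $\operatorname{dist}(x,E)\le Cr\le R/2$. The continuous function $\operatorname{dist}(\cdot,E)$ thus vanishes somewhere in the connected set $W$ and takes no value in $(Cr,R)$ there. It is therefore at most $Cr$ on all of $W$.

The first assertion now follows from Lemma 3.2. If $e'$ is the direction of the resulting chord, then $e'\cdot e\ge1-C\eta^2$. Lemma 3.1(b), applied at $x$ and at $x+Re$, gives (3.3). □

## 4 The inverse problem

### 4.1 Gradients of the traveltimes

Take equally spaced sources $y_i=s+i\sigma$, where $\sigma=\ell/n$ and indices are read modulo $n$. Put $u_i=d_a(y_i,\cdot)$ and $p_i=\nabla u_i$. With $p\times q=\det(p,q)$, define almost everywhere in $\Omega$

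$$Q_a=\sum_ip_i\times p_{i+1},\qquad\Pi_a=\sum_i|p_{i+1}-p_i|.$$

The next lemma adapts [6, Lemmas 2.3 and 3.6] to continuous slownesses.

**Lemma 4.1** *At every $x\in\Omega$ where all $u_i$ are differentiable, $|p_i|=a$ and*

$$\Pi_a=\int_{S^1}\max_i(e\cdot p_i)\,de\le2\pi a,\qquad2\pi a^2-Q_a\le4a\,(2\pi a-\Pi_a).$$

*Proof* Continuity of $a$ gives $|p_i|\le a(x)$. Let $\xi$ be any ray from $x$ to $y_i$, parametrised by Euclidean arclength. Then $u_i(\xi(t))=u_i(x)-a(x)t+o(t)$ and $|\xi(t)-x|\le t$. Hence $|p_i|=a(x)$, and $\xi$ has the initial tangent $-p_i/a(x)$.

If rays from $x$ to $y_i$ and to $y_j$ meet again, their initial parts can be exchanged, so $p_i=p_j$. Three distinct vectors $p_i,p_j,p_l$ therefore belong to three arcs in the disc $\bar\Omega$ that have distinct tangents at $x$ and meet only there. It follows that these vectors have the same cyclic order as $y_i,y_j,y_l$. An alternating pattern $p,p',p,p'$ with $p\ne p'$ is excluded by Lemma 2.1(b), applied with $x'=x+t(p-p')$ and small $t>0$.

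Consequently, the sequence $(p_i)$ is constant or goes once counterclockwise around the circle of radius $a(x)$. Let $\theta_i\ge0$ be the successive angles, so that $\sum\theta_i=2\pi$. In the constant case we take one angle equal to $2\pi$. Then

$$Q_a=a^2\sum_i\sin\theta_i,\qquad\Pi_a=2a\sum_i\sin(\theta_i/2),$$

and $\Pi_a$ is the perimeter of the convex hull of the $p_i$. The formula for $\Pi_a$ is Cauchy's perimeter formula. The last assertion follows from $\theta-\sin\theta\le4(\theta-2\sin(\theta/2))$, which is verified by differentiation. □

**Lemma 4.2** *Under the assumptions of Sect. 3, and for $\sigma\le R\,\omega(R)$,*

$$\int_\Omega(2\pi a^2-Q_a)\,dx\le C\omega(R).$$

*Proof* Fix a unit vector $e$ and put $f_e=a-\max_i(e\cdot p_i)$, so that $0\le f_e\le2A_M$. In (3.3) we may replace $y$ by the nearest $y_i$, at the cost of increasing $C$. Hence

$$\int_0^Rf_e(x+te)\,dt\le CR\,\omega(R)\qquad\text{for almost every }x\in W.$$

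Integration over $W$ bounds the integral of $f_e$ over $\Omega_{(9C_\Omega+1)R}$ by $C\omega(R)$. The rest of $\Omega$ has area at most $CR\le C\omega(R)$. Now integrate over $e\in S^1$ and use Lemma 4.1. □

### 4.2 Uniqueness and stability

**Theorem 4.3** *Let $a,b\in C^0(\bar\Omega)$ take values in $[A_m,A_M]$ and have a common modulus $\omega$. Let $w=d_a-d_b$ on $\Gamma\times\Gamma$. If $R>0$ and $\max\{\kappa(d_a),\kappa(d_b)\}\le R\,\omega(R)$, then*

$$2\pi\int_\Omega(a-b)^2\,dx\le\min\Big\{\|\partial_zw\|_{L^2(\Gamma\times\Gamma)}^2,\ 8A_M\ell\,\max|w|\Big\}+C\omega(R),\tag{4.1}$$

*where $C$ depends only on $\Omega$, $A_m$ and $A_M$.*

*Proof* If $\omega(R)>\eta_0^2$, the estimate holds for large $C$. Otherwise choose sources as in Sect. 4.1 with $\sigma\le R\,\omega(R)$, and put

$$q_i=\nabla d_b(y_i,\cdot),\qquad w_i=d_a(y_i,\cdot)-d_b(y_i,\cdot).$$

By Lemma 4.1, almost everywhere,

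$$\begin{aligned}
\sum_i\nabla w_i\times\nabla w_{i+1}&=Q_a+Q_b-\sum_ip_i\times(q_{i+1}-q_{i-1})\ \ge\ Q_a+Q_b-2a\Pi_b\\
&\ge2\pi(a-b)^2-(2\pi a^2-Q_a)-(2\pi b^2-Q_b).
\end{aligned}$$

Green's formula for Lipschitz functions and Lemma 4.2 yield

$$2\pi\int_\Omega(a-b)^2\,dx\le B(s)+C\omega(R),\qquad B(s):=\sum_i\int_\Gamma w_i\,\partial_z(w_{i+1}-w_i)\,dz,\tag{4.2}$$

where we have used $\int_\Gamma w_i\,\partial_zw_i\,dz=0$.

The function $d_a(y_{i+1},\cdot)-d_a(y_i,\cdot)$ is bounded by $A_M\sigma$ and is monotone on $[y_{i+1},y_i+\ell]$ by Lemma 2.1(a). On $[y_i,y_{i+1}]$ it has Lipschitz constant at most $2A_M$. Its total variation on $\Gamma$ is therefore at most $4A_M\sigma$. The same is true for $b$, so $B(s)\le8A_M\ell\max|w|$.

For the other bound, integrate by parts in $z$ and average (4.2) over the offset $s$:

$$\frac1\sigma\int_0^\sigma B(s)\,ds=-\int_\Gamma\int_\Gamma\frac{w(y+\sigma,z)-w(y,z)}{\sigma}\,\partial_zw(y,z)\,dy\,dz\le\|\partial_yw\|_{L^2}\|\partial_zw\|_{L^2}.$$

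The last two norms agree because $w$ is symmetric. □

**Theorem 4.4** *Let $a,b\in C^0(\bar\Omega)$ be positive.*

(a) *If $d_a=d_b$ on $\Gamma\times\Gamma$ and these data satisfy (NC), then $a=b$.*

(b) *If $d_a$ and $d_b$ both satisfy (NC), then (1.2) holds.*

*Proof* By Lemma 2.3(a), both defects vanish. Choose a common modulus and let $R\to0$ in (4.1). This proves (b), and (a) is a special case. □

**Theorem 4.5** *Let $0<\alpha\le1$, and let $a,b$ take values in $[A_m,A_M]$ and have $C^{0,\alpha}$ seminorms at most $\Lambda$. Then (1.3) holds with $C=C(\Omega,A_m,A_M,\alpha,\Lambda)$. If $d_a$ satisfies (2.1), then, with no further assumption on $b$,*

$$\|a-b\|_{L^2(\Omega)}\le C\Big(\max_{\Gamma\times\Gamma}|d_a-d_b|\Big)^{\frac{\alpha\beta}{2(1+\alpha)(1+\beta)}},\tag{4.3}$$

*where $C$ also depends on $H$ and $\beta$. For smooth simple $a$ one may take $\beta=1$.*

*Proof* Apply Theorem 4.3 with $\omega(t)=(1+\Lambda)t^\alpha+t$ and let $R$ decrease to $(\kappa(d_a)+\kappa(d_b))^{1/(1+\alpha)}$. Since the defects are bounded by a constant, this gives (1.3). Inserting Lemma 2.3 gives (4.3). □

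### 4.3 Two examples

In both examples $\Omega$ is the unit disc.

*Example 4.6 (Continuity is needed)* Take a countable dense subset of $\Gamma$ and an open set $O$ of area less than one that contains all segments joining its points. Let $b=1$ on $O$ and $b=2$ elsewhere. Then $b$ is upper semicontinuous, and (1.1) gives $d_b(y,z)=|y-z|$ for a dense set of boundary pairs. As $d_b$ is Lipschitz continuous, this holds on all of $\Gamma\times\Gamma$. Thus Theorem 4.4(a) fails for bounded semicontinuous $b$, even when $a\equiv1$.

*Example 4.7 (The defect is needed)* Let $\varphi\ge0$ be Lipschitz, supported in $\bar B_1(0)$, and equal to one on $B_{1/2}(0)$. For $0<\alpha\le1$ and small $t>0$ put

$$a=1+\Lambda t^\alpha\varphi(x/t),\qquad b=a+\Lambda t^\alpha\varphi(4x/t).$$

These functions are bounded in $C^{0,\alpha}$, uniformly in $t$. Paths avoiding $B_t(0)$ show that $0\le d_a(y,z)-|y-z|\le Ct^2$ on $\Gamma\times\Gamma$, with an absolute constant $C$. A path from $y$ to $z$ that meets $\bar B_{t/4}(0)$ takes time at least $|y-z|+\Lambda t^{1+\alpha}/2$.

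For a sufficiently large fixed $\Lambda$, no chord of $a$ meets that disc, and so $d_a=d_b$ on $\Gamma\times\Gamma$. Comparison with the constant medium in Lemma 2.3(b) gives $\kappa(d_a)\le Ct$, while $\|a-b\|_{L^2}\ge ct^{1+\alpha}$. Hence the defect term in (1.3) cannot be removed, nor replaced by one that vanishes faster than every power.

## 5 Error analysis of the discrete problem

### 5.1 The discrete problem

We now assume in addition, as in [3], that $\Gamma$ is piecewise $C^2$ and satisfies the interior cone condition [3, (2.1)]. Let $K_\Lambda$ be the set of functions with values in $[A_m,A_M]$ and Lipschitz constant at most $\Lambda$. For a source at an interior grid point $x^j$, let $U_a^j$ be the solution of the upwind scheme [3, (2.3), (2.4)] with mesh size $h$. Denote the boundary grid points by $x_\nu$ and their quadrature weights [3, (3.1)] by $h_\nu$.

We use two results from [3]. First, by [3, Theorem 2.6], for small $h$ and at all grid points,

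$$|U_a^j-d_a(x^j,\cdot)|\le C\sqrt h,\tag{5.1}$$

uniformly in $a\in K_\Lambda$ and in the source. Second, by the proof of [3, Lemma 3.1], the quadrature error on $\Gamma$ is $O(h)$, uniformly on bounded sets of Lipschitz functions. Constants may now also depend on $\Lambda$.

Let $a^\dagger\in K_\Lambda$ be the true slowness. Choose $S$ sources such that $x^j$ is within $\ell/S$ of the boundary point $j\ell/S$, and suppose that

$$|u^j_{obs}(x_\nu)-d_{a^\dagger}(x^j,x_\nu)|\le\delta.$$

Given a nonempty closed set $K\subset K_\Lambda$ and $\delta_h\ge0$, let $a_h$ be a global minimiser over $K$ of

$$\mathcal J_h(a)=\frac1{2S}\sum_{j=1}^S\sum_\nu h_\nu|U_a^j(x_\nu)-u^j_{obs}(x_\nu)|^2+\frac{\delta_h}2\int_\Omega|\nabla a|^2.$$

Apart from the normalisation by $S$, this is the functional of [3, Sect. 4]. We collect the errors in

$$\rho=\sqrt h+\delta+\sqrt{\delta_h}+\min_{a\in K}\|a-a^\dagger\|_{L^\infty}.$$

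### 5.2 Error estimate

**Theorem 5.1** *In the setting of Sect. 5.1 the following hold.*

(a) *If $d_{a^\dagger}$ satisfies (NC), then $a_h\to a^\dagger$ uniformly as $\rho\to0$ and $S\to\infty$. The set $K$ may vary.*

(b) *If $d_{a^\dagger}$ satisfies (2.1) with $\beta=1$, then*
$$\|a_h-a^\dagger\|_{L^2}\le C\big(\sqrt\rho+S^{-1}\big)^{1/8},$$
*where $C$ also depends on $H$, but not on $K$.*

(c) *Let $\Gamma$ be smooth, let $K$ be fixed and contained in a finite dimensional space, and let $a^\dagger\in K$ be smooth and simple. There are $S_0$, $h_0$ and $C$, depending also on $K$ and $a^\dagger$, such that for $S\ge S_0$ and $h\le h_0$,*
$$\|a_h-a^\dagger\|_{L^\infty}\le C\big(\sqrt h+\delta+\sqrt{\delta_h}\big).$$

*Proof* Write $\|f\|_*^2=S^{-1}\sum_{j,\nu}h_\nu|f(x^j,x_\nu)|^2$. Compare $a_h$ with a best approximation of $a^\dagger$ in $K$. Using (5.1) and $|d_a-d_b|\le C\|a-b\|_{L^\infty}$, we find $\mathcal J_h(a_h)\le C\rho^2$, and hence

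$$\|d_{a_h}-d_{a^\dagger}\|_*\le C\rho.\tag{5.2}$$

For $b\in K_\Lambda$, the function $f=d_b-d_{a^\dagger}$ is Lipschitz on $\bar\Omega\times\bar\Omega$, uniformly in $b$. Let $\varepsilon=\max_{\Gamma\times\Gamma}|f|$ be attained at $(y,z)$. Then $|f|\ge\varepsilon/2$ whenever its arguments are within $c\varepsilon$ of $y$ and $z$.

Suppose that $\varepsilon\ge C(S^{-1}+\sqrt h)$. Then at least $c'\varepsilon S$ sources lie within $c\varepsilon$ of $y$. The receivers within $c\varepsilon$ of $z$ have total weight at least $c'\varepsilon$, as one sees by applying the quadrature rule to $(c\varepsilon-|\cdot-z|)^+$. Thus $\|f\|_*\ge c'\varepsilon^2/2$. In every case, therefore,

$$\max_{\Gamma\times\Gamma}|d_b-d_{a^\dagger}|\le C\Big(\|d_b-d_{a^\dagger}\|_*^{1/2}+S^{-1}+\sqrt h\Big).\tag{5.3}$$

Assertion (a) follows from (5.2), (5.3), the compactness of $K_\Lambda$ in $C^0(\bar\Omega)$, and Theorem 4.4(a). Assertion (b) follows from (5.2), (5.3) and (4.3) with $\alpha=\beta=1$.

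For (c), it suffices by (5.2) to show that

$$\|b-a^\dagger\|_{L^\infty}\le C\|d_b-d_{a^\dagger}\|_*\qquad\text{for all }b\in K,$$

when $S$ is large and $h$ is small. If this fails, there are $S_n\to\infty$, $h_n\to0$, corresponding sources, and $b_n\in K$ such that

$$t_n:=\|b_n-a^\dagger\|_{L^\infty}>0,\qquad t_n^{-1}\|d_{b_n}-d_{a^\dagger}\|_*\to0.$$

As in (a), Theorem 4.4 implies $t_n\to0$. By finite dimensionality, a subsequence of $F_n=(b_n-a^\dagger)/t_n$ converges uniformly to a Lipschitz function $F$ with $\|F\|_{L^\infty}=1$.

Let $\gamma$ be the unique ray of $a^\dagger$ from $x$ to $x'$, and let $\gamma_n$ be a ray of $b_n$ between the same points. Minimality gives

$$\int_{\gamma_n}F_n\,ds\le\frac{d_{b_n}(x,x')-d_{a^\dagger}(x,x')}{t_n}\le\int_\gamma F_n\,ds.$$

Along any convergent sequence of endpoints, both rays converge uniformly to the unique limiting ray of $a^\dagger$, and their $a^\dagger$-lengths converge to its length. Parametrising by $a^\dagger$-length, we see that both integrals have the same limit. The quotient therefore converges uniformly on $\bar\Omega\times\bar\Omega$ to the continuous function $(x,x')\mapsto\int_\gamma F\,ds$.

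This function must vanish on $\Gamma\times\Gamma$, so $F/a^\dagger$ has zero integral over every maximal geodesic of $(a^\dagger)^2dx^2$. On a simple manifold, a Lipschitz function with this property vanishes [5, Theorem 1]. This contradicts $\|F\|_{L^\infty}=1$. □

## References

1. Bangert, V.: Geodesic rays, Busemann functions and monotone twist maps. Calc. Var. Partial Differ. Equ. **2**, 49–63 (1994)
2. Croke, C.: Rigidity and the distance between boundary points. J. Differ. Geom. **33**, 445–464 (1991)
3. Deckelnick, K., Elliott, C.M., Styles, V.: Numerical analysis of an inverse problem for the eikonal equation. Numer. Math. (2011). DOI 10.1007/s00211-011-0386-z
4. Gerver, M.L., Markushevich, V.M.: Determination of a seismic wave velocity from the travel-time curve. Geophys. J. R. Astron. Soc. **11**, 165–173 (1966)
5. Ilmavirta, J., Kykkänen, A.: Pestov identities and X-ray tomography on manifolds of low regularity. arXiv:2112.05523
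6. Ivanov, S.: Filling minimality of Finslerian 2-discs. arXiv:0910.2257
7. Ivanov, S.: On Gromov–Hausdorff stability in a boundary rigidity problem. Geom. Topol. **15**, 677–697 (2011)
8. Lam, K.: Determination of DN map from the scattering relation for simple surfaces at low regularity. arXiv:2311.04530
9. Mukhometov, R.G.: The reconstruction problem of a two-dimensional Riemannian metric, and integral geometry. Dokl. Akad. Nauk SSSR **232**, 32–35 (1977)
10. Otal, J.-P.: Sur les longueurs des géodésiques d'une métrique à courbure négative dans le disque. Comment. Math. Helv. **65**, 334–347 (1990)
11. Palamodov, V.: Conformal equivalent metrics in a plane domain are uniquely determined from travel times. arXiv:math/0511288
12. Pestov, L., Uhlmann, G.: Two dimensional compact simple Riemannian manifolds are boundary distance rigid. Ann. Math. **161**, 1093–1110 (2005)
13. Reshetnyak, Yu.G.: Two-dimensional manifolds of bounded curvature. In: Geometry IV, Encyclopaedia of Mathematical Sciences, vol. 70. Springer, Berlin (1993)
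14. Stefanov, P.: Local and global lens rigidity and tensor tomography on Riemannian surfaces. arXiv:2612.40316
15. Tarikere, A., Zhou, H.: Stability and statistical inversion of travel time tomography. arXiv:2309.12544
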